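# Teaching simple deterministic languages to every rule-minimizing learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every nonempty simple deterministic language has a set of examples such that each consistent simple deterministic grammar with the fewest rules generates that language. The set is computable in time polynomial in the size and the thickness of any simple deterministic grammar for the language. The alphabet is not fixed and stack uniformity is not assumed. For each fixed $k$, polynomial examples also suffice for hypotheses with $k$ more nonterminals than necessary, provided that each of their rules is used by a positive example. Exponential dependence on $k$ is unavoidable. In contrast, a learner which minimizes only among stack uniform grammars can need a number of examples exponential in the size of the alphabet.

## 1. Introduction

The cost of teaching depends on what the teacher may assume about the learner. In the model of Goldman and Mathias [3], the two are designed together. In the models of Shinohara and Miyano [4] and Goldman and Kearns [5], the examples must exclude every competing concept. Balbach [6] studied the variant in which the learner may return any simplest consistent hypothesis. We study this variant for grammars.

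A simple deterministic grammar can have an exponentially long shortest word, so it cannot always be taught with data polynomial in its size [7]. Tajima [1] added the thickness of the grammar as a parameter, and showed that the *stack uniform* grammars are teachable in the Goldman–Mathias model. The journal version [2] derives this from an algorithm with membership, equivalence and superset queries. Ishizaka's query algorithm [8] covers all simple deterministic languages, with context-free hypotheses. A teaching set obtained from such an algorithm is guaranteed to work only for the corresponding learner.

Examples which exclude all small competitors are known from conformance testing, for finite automata [9, 10] and for modular visibly pushdown automata [11]. There, the stack is absent or its moves are visible in the input. A competing simple deterministic grammar may parse the examples differently from the target. Its rules may also be arbitrarily long, so infinitely many competitors have the same number of rules.

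We strengthen Tajima's theorem in two respects. The target may be any simple deterministic grammar, and one teaching set, polynomial in size and thickness, works for *every* learner which returns a consistent simple deterministic grammar with the fewest rules (Theorems 12 and 13). Tajima's theorem follows for alphabets with at least two letters (Corollary 14). We also give upper and lower bounds for hypotheses with $k$ extra nonterminals and no unused rules (Theorems 12 and 16). Finally, we show that the analogous statement for learners confined to stack uniform grammars is false when the alphabet may grow (Theorem 17).

## 2. Preliminaries

A *simple deterministic grammar* (SDG) is a tuple $G=(N,\Sigma,P,\sigma)$. Its rules have the form $A\to a\beta$ with $A\in N$, $a\in\Sigma$ and $\beta\in N^*$, and there is at most one rule for each pair $(A,a)$. We allow an axiom $\sigma\in N^+$, and call $G$ *standard* if $\sigma$ is a single symbol. A standard SDG is *stack uniform* (a uniSDG) if $|\beta|$ depends only on $a$. This number is the *arity* of $a$. The size $|G|$ is $|\Sigma|+|\sigma|$ plus the total length of the rules.

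A *stack* is a word in $N^*$, and its *top* is its first symbol. We put $(A\gamma)\cdot a=\beta\gamma$ if $A\to a\beta\in P$. In every other case the result is the failure symbol $\bot$. We extend this action to words, and define
$$L(\alpha)=\{x\mid \alpha\cdot x=\varepsilon\},\qquad L(\bot)=\emptyset,\qquad L(G)=L(\sigma).$$
Each $L(\alpha)$ is prefix-free, and $L(\alpha\beta)=L(\alpha)L(\beta)$.

The target grammar $G$ is always *trim*: every nonterminal is reachable and generates some word. Hypotheses $H$ need not be trim, and their nonterminals without rules are not counted.

The *norm* $\|\alpha\|$ is the length of a shortest word in $L(\alpha)$, with $\|\bot\|=\infty$. The *thickness* of $G$ is the maximum of $\|\sigma\|$ and the numbers $1+\|\beta\|$ for $A\to a\beta\in P$. For standard grammars this is the thickness of [1]. We write $\tau$ for the thickness, or for a given upper bound on it.

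For each $A\in N$, fix a *default letter* which begins a shortest word of $L(A)$. Starting from $\alpha$ and always reading the default letter of the top, we obtain a shortest word $w(\alpha)\in L(\alpha)$. Each of these steps lowers the norm by one, and $w(\alpha\beta)=w(\alpha)w(\beta)$.

A *sample* for $L$ is a finite set of words, each labelled by its membership in $L$. A grammar is *consistent* with the sample if it agrees with all labels. We specify samples by listing their words.

## 3. Reduced simple deterministic grammars

This section prepares the target grammar. Lemma 1 follows the Korenjak–Hopcroft method [12, 13], and Lemma 3 constructs a version of the prime normal form of Bastien, Czyzowicz, Fraczak and Rytter [14]. We prove both in the form that we need.

Let $\delta(\alpha,\beta)$ be the length of a shortest word in the symmetric difference $L(\alpha)\mathbin{\triangle}L(\beta)$, or $\infty$ if there is none. Order $N$ linearly by nondecreasing norm. If $A<B$ and $\nu=B\cdot w(A)$ has norm $\|B\|-\|A\|$, we call $(A\nu,B)$ a *basic pair*.

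**Lemma 1.** Let each of $\alpha,\beta$ be a stack or $\bot$. We can compute $\delta(\alpha,\beta)$, and a word attaining it when it is finite, in time polynomial in $|G|$, $\tau$ and the lengths of the stacks. If two distinct stacks generate the same language, then so do the two sides of some basic pair.

**Proof:** For stacks we have
$$\delta(\alpha,\beta)\ge\min\{\delta(\alpha,\gamma),\delta(\gamma,\beta)\},\tag{1}$$
$$\delta(\gamma\alpha\gamma',\gamma\beta\gamma')=\|\gamma\|+\delta(\alpha,\beta)+\|\gamma'\|.\tag{2}$$
Inequality (1) is immediate. For (2), let $\chi(\alpha)$ be the characteristic series of $L(\alpha)$ over $\mathbb Z$ in noncommuting variables. Prefix-freeness gives $\chi(\alpha\beta)=\chi(\alpha)\chi(\beta)$. The lowest degree in $\chi(\alpha)-\chi(\beta)$ is $\delta(\alpha,\beta)$, and lowest degrees add under multiplication.

If $\alpha=\beta$, then $\delta(\alpha,\beta)=\infty$. If their norms differ, then $\delta(\alpha,\beta)$ is the smaller norm. A common top is removed by (2). Up to symmetry, the remaining case is $\alpha=A\alpha'$ and $\beta=B\beta'$, with $A<B$ and equal norms.

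If $w(A)$ is not a prefix of a shortest word of $L(B)$, then $w(\alpha)\notin L(\beta)$, so $\delta(\alpha,\beta)=\|\alpha\|$. Otherwise there is a basic pair $(A\nu,B)$, and
$$\delta(\alpha,\beta)=\min\{\|A\|+\delta(\alpha',\nu\beta'),\ \delta(A\nu,B)+\|\beta'\|\}.\tag{3}$$
To see this, put $\gamma=A\nu\beta'$. By (2), the two terms are $\delta(\alpha,\gamma)$ and $\delta(\gamma,\beta)$. Reading $w(A)$ from $\alpha$ and $\beta$ shows that $\delta(\alpha,\beta)\le\delta(\alpha,\gamma)$. Then (1) gives both $\delta(\alpha,\beta)\le\delta(\gamma,\beta)$ and the inequality $\ge$ in (3). This case analysis proves the last assertion of the lemma.

Let $m=\min\{\|\alpha\|,\|\beta\|\}$ be finite. Iteration expresses $\delta(\alpha,\beta)$ as a minimum of at most $m+1$ terms. Each term is $c$ or $c+\delta(p)$, where $0\le c\le m$ and $p$ is a basic pair. The empty minimum is $\infty$. Also,
$$\delta(\alpha,\beta)=1+\min_{a\in\Sigma}\delta(\alpha\cdot a,\beta\cdot a)\qquad\text{if }\delta(\alpha,\beta)>0.\tag{4}$$

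Apply (4) to each basic pair $p$, and expand as above. Then $\delta(p)$ is a minimum of explicit terms $c$ and $c+\delta(p')$ with $1\le c\le2\tau$. These are shortest-path equations with positive weights in at most $|N|^2/2$ unknowns. Their solution in $\mathbb N\cup\{\infty\}$ is unique and computable in polynomial time, and its finite values are at most $|N|^2\tau$.

Hence $\delta(\alpha,\beta)$ is computable in polynomial time, and is at most $m+|N|^2\tau$ when finite. A word attaining it is found letter by letter from (4). ∎

**Definition 2.** The *tail graph* of $G$ has vertices $N\cup\{\varepsilon\}$. Each rule $A\to a\beta$ gives an edge from $A$ to the last symbol of $\beta$, or to $\varepsilon$ if $\beta$ is empty. A nonterminal $B\ne A$ *dominates* $A$ if it lies on every path from $A$ to $\varepsilon$. We call $G$ *reduced* if

- (R1) distinct stacks generate distinct languages, and
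- (R2) no nonterminal dominates another.

**Lemma 3.** An equivalent reduced SDG of thickness at most $\tau$ can be computed in time polynomial in $|G|$ and $\tau$.

**Proof:** Suppose (R1) fails. Lemma 1 finds a basic pair with $L(A\nu)=L(B)$. The symbol $B$ does not occur in $A\nu$, since $A\ne B$ and $\|\nu\|<\|B\|$. Delete $B$ and its rules, and substitute $A\nu$ for $B$ everywhere. The old languages satisfy the equations of the new grammar. Equations in Greibach form have a unique solution, so these languages are unchanged.

Suppose (R2) fails, and let $M\neq\emptyset$ be the set of nonterminals dominated by some fixed $B$. Define a morphism $h$ by
$$h(A)=AB\quad(A\in M),\qquad h(A)=A\quad(A\notin M).\tag{5}$$
If $A\in M$ and $A\to a\beta$, then $\beta$ ends in $M\cup\{B\}$. Thus $h(\beta)=\beta'B$ for some $\beta'$, and we replace the rule by $A\to a\beta'$. Apply $h$ to the other right-hand sides and to the axiom. The new run from $h(\alpha)$ is the image under $h$ of the old run from $\alpha$. Hence the language is preserved, and the norm of each $A\in M$ falls by $\|B\|$.

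Repeat these steps, deleting unreachable nonterminals. Neither step increases the thickness or the number of rules, and each lowers the sum of the norms of the nonterminals. So there are at most $|N|\tau$ steps, and all right-hand sides have length at most $\tau$ throughout. ∎

**Example 4.** The language $\{a^ib^ic\mid i\ge1\}$ has a grammar with axiom $S$ and rules $S\to aAC$, $A\to aAB\mid b$, $B\to b$, $C\to c$. Two applications of the second step change the axiom to $SAC$ and the first rule to $S\to a$. The result is reduced.

**Lemma 5.** Let $G$ be reduced and let $\alpha$ be a stack. Let $\gamma$ be $\bot$ or a stack which is not a suffix of $\alpha$. In time polynomial in $|G|$, $\tau$ and the lengths of the stacks, we can find $t\in L(\alpha)$ such that $\alpha\cdot z\ne\gamma$ for every prefix $z$ of $t$.

**Proof:** If $\gamma=\bot$, or if $\alpha$ is a proper suffix of $\gamma$, take $t=w(\alpha)$. Otherwise $\alpha=\alpha'A\rho$ and $\gamma=\gamma'B\rho$ with $A\ne B$. By (R2), the tail graph has a simple path from $A$ to $\varepsilon$ which avoids $B$.

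First read $w(\alpha')$. Then follow the path, reading $a\,w(\beta)$ for an edge given by $C\to a\beta C'$, and reading $a$ for the last edge, given by $C\to a$. Finally read $w(\rho)$. This word has length at most $\|\alpha\|+|N|\tau$.

Until $\rho$ is exposed, the symbol directly above it lies on the path, and so differs from $B$. From then on, the norm is at most $\|\rho\|<\|\gamma\|$. ∎

## 4. Comparing grammars via examples

In this section $G$ is reduced, $L=L(G)$, and $H$ is an arbitrary SDG. We write $[u]$ and $\langle u\rangle$ for the results of reading $u$ from the axioms of $G$ and $H$, respectively. A word $u$ is *open* if $[u]$ is a nonempty stack.

The first lemma forces $H$ to use different nonterminals at two given places. We do not know where a nonterminal of $H$ finishes, so we try every cut of a positive word, as Ishizaka [8] does when introducing nonterminals. The point is that every cut can be refuted by short examples which do not depend on $H$.

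**Lemma 6.** Let $u,v$ be open words with $\operatorname{top}[u]\ne\operatorname{top}[v]$. In time polynomial in $|G|$, $\tau$ and $|uv|$, we can compute a sample $\mathrm{Sep}(u,v)$ with the following property. For every consistent SDG, $\langle u\rangle$ and $\langle v\rangle$ are nonempty stacks with different tops.

**Proof:** Put $\alpha=[u]$ and $\beta=[v]$. For each nonempty prefix $x$ of $w(\alpha)$, we construct $t_x\in L(\alpha)\cup L(\beta)$ such that
$$(\alpha\cdot z,\ \beta\cdot z)\ne(\alpha\cdot x,\ \beta\cdot x)\quad\text{for every prefix }z\text{ of }t_x.\tag{6}$$
Let $\gamma=\alpha\cdot x$ and $\gamma'=\beta\cdot x$. Lemma 5 supplies $t_x$ if $\gamma$ is not a suffix of $\alpha$, or if $\gamma'$ is $\bot$ or is not a suffix of $\beta$.

Otherwise write $\alpha=\kappa\gamma$ and $\beta=\kappa'\gamma'$. We have $\kappa\ne\varepsilon$ because $\|\gamma\|<\|\alpha\|$. Since the tops of $\alpha$ and $\beta$ differ, $\kappa\ne\kappa'$. By (R1) and Lemma 1, we can find a shortest word $y\in L(\kappa)\mathbin{\triangle}L(\kappa')$.

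Suppose $y\in L(\kappa)$, and put $t_x=y\,w(\gamma)$. The only prefix $z$ of $t_x$ with $\alpha\cdot z=\gamma$ is $y$, since earlier stacks are longer and later stacks have smaller norm. No prefix of $y$ belongs to $L(\kappa')$, by the choice of $y$ and the prefix-freeness of $L(\kappa)$. Hence $\beta\cdot y$ is $\bot$ or is longer than $\gamma'$, and (6) holds. If $y\in L(\kappa')$, the symmetric argument applies to $t_x=y\,w(\gamma')$.

Put $u\,w(\alpha)$, $v\,w(\beta)$ and all words $ut_x,vt_x$ into the sample. For each $x$ and each prefix $z$ of $t_x$, (6) gives $p\in\{u,v\}$ with $[px]\ne[pz]$. By (R1) and Lemma 1, find $s$ such that exactly one of $pxs,pzs$ belongs to $L$, and add both words. All of this takes polynomial time.

Let $H$ be consistent. It accepts $u\,w(\alpha)$ and $v\,w(\beta)$, so $\langle u\rangle$ and $\langle v\rangle$ are nonempty stacks. Suppose they are $X\theta$ and $X\theta'$. Then $X$ generates a nonempty prefix $x$ of $w(\alpha)$. Since $H$ accepts $ut_x$ or $vt_x$, the symbol $X$ also generates a prefix $z$ of $t_x$. Thus
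$$\langle ux\rangle=\theta=\langle uz\rangle,\qquad \langle vx\rangle=\theta'=\langle vz\rangle.$$
So $H$ gives $pxs$ and $pzs$ the same label, a contradiction. ∎

**Definition 7.** For an open word $u$, let
$$\mathrm{Cov}(u)=\{ua\,w([ua])\mid a\in\Sigma,\ [ua]\ne\bot\}\subseteq L.$$
Let $\mathrm{Next}(u)$ be the set of open words which are longer than $u$ and are prefixes of words in $\mathrm{Cov}(u)$. We extend $\mathrm{Next}$ to sets by union. A rule of $H$ is *idle* if $H$ uses it in the derivation of no word of $L$.

For finite automata, matching states and transitions would now prove equivalence. Here only the tops can be matched, and the two stacks may have different heights. We encode both stacks by words over $N$ and cancel their unknown lower parts in a free group. Such cancellation is familiar from test sets for morphisms [15].

**Lemma 8.** Let $W$ be a set of open words containing $\varepsilon$, and let $W'=W\cup\mathrm{Next}(W)$. Assume the following.

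1. $H$ accepts all words of $\mathrm{Cov}(u)$ for every $u\in W$.
2. For every $v\in W'$ there is $u\in W$ with $\operatorname{top}\langle u\rangle=\operatorname{top}\langle v\rangle$.
3. For $u\in W$ and $v\in W'$, if $\operatorname{top}\langle u\rangle=\operatorname{top}\langle v\rangle$, then $\operatorname{top}[u]=\operatorname{top}[v]$.

Then $L\subseteq L(H)$, with equality if $H$ has no idle rule.

**Proof:** By condition 1, $\langle v\rangle$ is a nonempty stack for every $v\in W'$. Let $V=\{\operatorname{top}\langle u\rangle\mid u\in W\}$. Conditions 2 and 3 give a map $\pi:V\to N$ with
$$\pi(\operatorname{top}\langle v\rangle)=\operatorname{top}[v]\qquad(v\in W').\tag{7}$$
Let $H_0$ retain those rules $X\to a\eta$ of $H$ for which $X\in V$ and $\pi(X)$ has an $a$-rule in $G$. By condition 1, each $X\in V$ has rules in $H_0$ for exactly the same letters as $\pi(X)$ has in $G$. We show that $L(H_0)=L$.

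For a stack $\alpha$ of $G$, let $\varphi(\alpha)\in N^*$ be the sequence of tops met while reading $w(\alpha)$. The map $\varphi$ is a morphism, and $\varphi(A)$ begins with $A$.

Define the *default run* from a stack of $H$ as follows. While the top $X$ belongs to $V$, record $\pi(X)$ and read the default letter of $\pi(X)$. Call the stack *good* if this run ends with the empty stack, and in that case let $\psi$ of the stack be the recorded word. A stack is good exactly when each of its symbols is good. The map $\psi$ is a morphism on good stacks, and $\psi(X)$ begins with $\pi(X)$.

Let $u\in W$, and let $v$ be $u$ or a word $ua$ with $[ua]\ne\bot$. Then $H$ accepts $v\,w([v])$, and $vy\in W'$ for every proper prefix $y$ of $w([v])$. By (7), the run from $\langle v\rangle$ on $w([v])$ is the default run. Therefore
$$\langle v\rangle\text{ is good},\qquad \psi(\langle v\rangle)=\varphi([v]).\tag{8}$$

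Take a rule $X\to a\eta$ of $H_0$, and the rule $A\to a\beta$ of $G$ with $A=\pi(X)$. Choose $u\in W$ with $\langle u\rangle=X\theta$, and write $[u]=A\rho$. By (8) for $u$ and $ua$, the stacks $X$, $\eta$ and $\theta$ are good, and
$$\psi(X)\psi(\theta)=\varphi(A)\varphi(\rho),\qquad \psi(\eta)\psi(\theta)=\varphi(\beta)\varphi(\rho).$$
In the free group on $N$, it follows that
$$\psi(\eta)\psi(X)^{-1}=\varphi(\beta)\varphi(A)^{-1}.\tag{9}$$
This identity no longer involves $u$.

We prove by induction on an arbitrary word $v$ that $G$ and $H_0$ either both fail on $v$, or both reach stacks satisfying (8). This holds for $\varepsilon\in W$, and failure persists under extension. Suppose (8) holds for $v$. If one stack is empty, so is the other, and both grammars fail on the next letter. Otherwise, comparing first symbols in (8) shows that the tops are some $X$ and $\pi(X)$, so the same letters are enabled. For an enabled letter $a$, multiply the equation in (8) on the left by (9). Since $N^*$ embeds in the free group, we obtain (8) for $va$.

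The two stacks therefore become empty on the same words, so $L=L(H_0)\subseteq L(H)$. By determinism, $H$ derives the words of $L$ using only rules of $H_0$. Any other rule is idle. ∎

**Example 9.** Let $G$ be the reduced grammar of Example 4, and let $H$ be the original one. Then $\varphi$ is the identity and $\psi(S)=SAC$. For the rules $S\to aAC$ of $H$ and $S\to a$ of $G$, identity (9) reads $AC(SAC)^{-1}=S^{-1}$.

## 5. Teachability

**Definition 10** ([1, 3]). A class of grammars is *teachable in polynomial examples* if there are a teacher and a learner as follows. Given $G$ in the class, the teacher computes a sample $T$ in time polynomial in the size and thickness of $G$. Given any sample for $L(G)$ which contains $T$, the learner outputs an equivalent grammar of the class in polynomial time.

**Theorem 11** (Tajima [1, 2]). The uniSDGs are teachable in polynomial examples.

We do not use Theorem 11. Our main theorem replaces its particular learner by a condition on the hypothesis. Let $n(L)$ and $r(L)$ be the least number of nonterminals and the least number of rules of an SDG for $L$.

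**Theorem 12.** There is a polynomial $p$ with the following property. Given a trim SDG $G$ of thickness $\tau$ and an integer $k\ge0$, we can compute a sample $T_k$ for $L=L(G)$ in time
$$p(|G|,\tau)\cdot\bigl(21\,n(L)\,\tau\,|\Sigma|\bigr)^k,$$
such that every SDG $H$ consistent with $T_k$ satisfies both statements below.

- (a) If $H$ has at most $n(L)+k$ nonterminals and no idle rule, then $L(H)=L$.
- (b) $H$ has at least $r(L)$ rules. If it has exactly $r(L)$ rules, then $L(H)=L$.

No bound on the rule lengths or the thickness of $H$ is assumed.

**Proof:** By Lemma 3, we may assume that $G$ is reduced and has thickness at most $\tau$. Put $n=|N|$ and $r=|P|$. The outline is that of Vasilevskii and Chow [9, 10]: reach every nonterminal, explore $k+1$ further steps, and separate.

*Construction.* Each $A\in N$ is reachable from a symbol of $\sigma$ through a chain of at most $n-1$ rules. Follow such a chain, erasing the symbols on its left by default letters. This gives an open word $u_A$ with $\operatorname{top}[u_A]=A$ and at most $n-1$ non-default steps. For the top of $\sigma$, take $u_A=\varepsilon$.

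Let $\Pi_k$ consist of the pairs $(u,v)$ of the following two kinds, where $A,B\in N$ and $h,i,j\ge0$:

- $u\in\mathrm{Next}^i(u_A)$ and $v\in\mathrm{Next}^j(u_B)$, with $i+j\le k+1$;
- $u\in\mathrm{Next}^i(z)$ and $v\in\mathrm{Next}^j(z)$ for some $z\in\mathrm{Next}^h(u_A)$, with $h+i+j\le k+1$.

The sample $T_k$ is the union of

- $\mathrm{Sep}(u,v)$ for all $(u,v)\in\Pi_k$ with $\operatorname{top}[u]\ne\operatorname{top}[v]$, and
- $\mathrm{Cov}(u)$ for all $u\in\mathrm{Next}^i(u_A)$ with $A\in N$ and $i\le k$.

*Minimality.* Let $H$ be consistent with $T_k$. By Lemma 6, the $n$ symbols $X_A=\operatorname{top}\langle u_A\rangle$ are distinct. For each $a$-rule of $A$, a word of $\mathrm{Cov}(u_A)$ uses an $a$-rule of $X_A$. So the symbols $X_A$ have at least $r$ rules which are not idle. This applies in particular to every SDG for $L$. Hence $n=n(L)$ and $r=r(L)$.

*Proof of (a).* We grow a forest $W$ whose roots are the words $u_A$. Whenever $u\in W$, $v\in\mathrm{Next}(u)$, and $\operatorname{top}\langle v\rangle$ differs from $\operatorname{top}\langle z\rangle$ for all $z\in W$, add $v$ as a child of $u$.

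The members of $W$ have distinct tops in $H$, and each of these tops has a rule. So there are never more than $k$ non-root vertices. In particular, $\mathrm{Cov}(u)\subseteq T_k$ for every $u\in W$ at every stage. This ensures that the tops examined at the next stage exist and have rules.

When the process stops, conditions 1 and 2 of Lemma 8 hold. For condition 3, take $u\in W$ and $v\in W'$. If $v\notin W$, attach it as a child of some $z\in W$ with $v\in\mathrm{Next}(z)$. The forest now has at most $k+1$ edges. If $u$ and $v$ lie in different trees, they form a pair of the first kind. Otherwise their lowest common ancestor shows that they form a pair of the second kind. Thus Lemma 6 gives condition 3, and Lemma 8 gives $L(H)=L$.

*Proof of (b).* We have shown that $H$ has at least $r$ rules. If it has exactly $r$, then none is idle, and only the $n$ symbols $X_A$ have rules. So (a) applies.

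*Complexity.* The quantity $|u|+\|[u]\|$ is at most $\tau$ for $u=\varepsilon$. A default step preserves it, and any other step increases it by less than $\tau$. One application of $\mathrm{Next}$ adds at most one non-default step. Hence all words in the definition of $\Pi_k$ have length less than $m=(n+k+1)\tau$.

Such a word in $\mathrm{Next}^j(z)$ is determined by $z$, its length, and the positions and letters of at most $j$ non-default steps. Since $m/(n\tau)\le k+2$, we get
$$|\mathrm{Next}^j(z)|\le m\sum_{i\le j}\binom mi|\Sigma|^i\le m\,(n\tau|\Sigma|)^j\Bigl(1+\frac1{n\tau}\Bigr)^m\le m\,\mathrm e^{k+2}(n\tau|\Sigma|)^j.$$
It follows that
$$|\Pi_k|\le 2n^2(k+2)^3m^3\,\mathrm e^{3k+6}(n\tau|\Sigma|)^{k+1}.$$
The sets can be enumerated level by level, removing duplicates. This enumeration and Lemma 6 contribute a further factor polynomial in $|G|$, $\tau$ and $k$. Since $\mathrm e^3<21$, the polynomial dependence on $k$ is absorbed in the stated bound. ∎

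Thus $T_0$ teaches every learner which returns a consistent SDG with the fewest rules, whatever correct examples an adversary adds.

The theorem also covers learners which minimize the number of nonterminals and then discard the rules that no positive example uses. Discarding these rules preserves consistency and leaves no idle rule. For such learners $T_0$ suffices. If they use only standard grammars, $T_1$ suffices, since one new start symbol makes any SDG standard.

Minimizing the number of rules among standard grammars needs a further argument, because a new start symbol may cost $|\Sigma|$ rules.

**Theorem 13.** Given a trim SDG $G$, we can compute, in time polynomial in its size and thickness, a sample $T$ for $L=L(G)$ with the following property. For any sample for $L$ containing $T$, every consistent standard SDG with the fewest rules among such grammars generates $L$.

**Proof:** Let $G$ be reduced, and keep the notation above. Let $A_0=\operatorname{top}\sigma$ have $q$ rules. Adding a start symbol gives a standard grammar for $L$ with $r+q$ rules.

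We first try to shorten the axiom without adding rules. Suppose the current axiom begins with $A_0B$. Let $M$ be the set of nonterminals from which $A_0$ is reachable in the current tail graph, including $A_0$. Consider the following condition.

(∗) In the axiom and the right-hand sides, every occurrence of a member of $M$ is followed by $B$, unless it ends a right-hand side.

Suppose (∗) holds. The last $B$ in the axiom shows that $B\notin M$. Define $h$ by (5), and replace the axiom by its preimage under $h$. Replace each rule $A\to a\beta$ by $A\to a\,h^{-1}(\beta B)$ if $A\in M$, and by $A\to a\,h^{-1}(\beta)$ otherwise. These preimages exist by (∗), since $\beta$ can end in $M$ only if $A\in M$.

The map $h$ carries new runs to old runs, so the language is preserved and the axiom becomes shorter. The thickness grows by at most $\|B\|$, while $\|A_0\|$ grows by exactly $\|B\|$ and stays at most $\tau$. Thus the thickness stays at most $2\tau$ when we repeat this step. If the axiom reaches length one, there is a standard grammar with $r$ rules, and $T=T_0$ works by Theorem 12(b).

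Otherwise (∗) eventually fails. Bring an offending occurrence to the top of the stack, and follow a simple path to $A_0$ in the tail graph, erasing the intervening symbols by default letters. This gives a word $u$ of polynomial length whose current stack begins with $A_0$ but not with $A_0B$. Every $h(A)$ begins with $A$, so the morphisms preserve tops and reflect the prefix relation. Therefore, in the reduced grammar $G$, we have $\operatorname{top}[u]=A_0$, and $\sigma$ is not a prefix of $[u]$.

Let $T$ contain $T_1$, $\mathrm{Cov}(u)$, all $\mathrm{Sep}(u,u_A)$ with $A\ne A_0$, and all prefixes of $w([u])$. At most one of these prefixes belongs to $L$. If there is one, call it $x$ and put $\gamma=[ux]$. Since $\sigma\gamma\ne[u]$, (R1) and Lemma 1 give a word $t\in L(\sigma\gamma)\mathbin{\triangle}L([u])$. Add $ut$, all prefixes of $t$, and $uxs$ for all suffixes $s$ of $t$.

Let $H$ be a consistent standard grammar with start symbol $S$, and suppose $\langle u\rangle=S\theta$. Since $H$ accepts $u\,w([u])$, a prefix of $w([u])$ lies in $L(H)$. Thus $x$ exists, and $\langle ux\rangle=\theta$. Now $H$ accepts $ut$ exactly when $t=zs$ for some $z,s$ with $z\in L(H)$ and $uxs\in L(H)$. By consistency, this means that $t\in L([u])$ exactly when $t\in L(\sigma)L(\gamma)$, a contradiction.

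Hence $\langle u\rangle$ and the stacks $\langle u_A\rangle$ have $n+1$ distinct tops. The corresponding sets $\mathrm{Cov}$ use $r+q$ distinct rules of these symbols. If $H$ has the fewest rules, it has no others, and Theorem 12(a) with $k=1$ applies. ∎

We do not claim that a smallest consistent grammar can be found efficiently for arbitrary samples. Definition 10, however, allows the teacher to code a candidate into an example. Theorem 12 makes this safe against the adversary.

**Corollary 14.** Over alphabets with at least two letters, every polynomial-time recognizable class of trim SDGs is teachable in polynomial examples. This includes the uniSDGs.

**Proof:** The teacher adds to $T_0$ one correctly labelled word which encodes $G$ together with its thickness in unary. The learner tries to decode each word of its sample. It keeps the grammars which belong to the class, have the stated thickness, and are consistent. It reduces each of them by Lemma 3, and outputs a candidate whose reduced form has the fewest rules.

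Since $G$ is a candidate, this reduced form has at most $r(L)$ rules. By Theorem 12(b), it generates $L$. ∎

The remaining results show the limits of Theorem 12.

**Example 15.** Let $L=a^t\{a,b\}$ with $t\ge1$. It has a reduced grammar with axiom $A^tB$ and rules $A\to a$, $B\to a\mid b$. Given any sample, adding a rule $A\to bA^m$ with $m$ large preserves consistency and changes the language. So idle rules must be excluded in (a), and (b) cannot allow even one extra rule.

Replacing one $A$ in the axiom by $B$ gives $t$ grammars with three rules. Their differences from $L$ are nonempty and pairwise disjoint, so (b) requires at least $t$ examples. For $t=2^j$, repeated doubling gives an SDG for $L$ of size $O(j)$, up to an adjustment of the axiom by $O(j)$ symbols. Thus even the number of examples cannot be polynomial in the grammar size alone.

The next theorem is the counterpart for grammars of Vasilevskii's lower bound [9].

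**Theorem 16.** For every odd $\tau\ge3$ and every alphabet with $|\Sigma|\ge3$, there is a uniSDG of thickness $\tau$ whose language $L$ has $n(L)=3$ and the following property. For each $k\ge0$, every sample satisfying Theorem 12(a) has at least $(\tau/3)(\tau|\Sigma|/9)^k$ examples.

**Proof:** Write $\tau=2d+1$ and $\Sigma=\Gamma\cup\{a,e\}$, where $|\Gamma|=|\Sigma|-2$. Take the start symbol $Z$ and the rules
$$Z\to eS^dA^d,\qquad S\to cS^dA^d\ \ (c\in\Gamma),\qquad S\to a,\qquad A\to a.$$
Three different sets of letters can follow the prefixes $\varepsilon$, $e$ and $ea^d$, so $n(L)=3$. The words of $L$ are prefix notations of trees in which the last $d$ children of every internal node are leaves.

Choose a sequence $q=(j_0,c_1,j_1,\dots,c_k,j_k)$ with $c_i\in\Gamma$, with $1\le j_i\le d$ for $i<k$, and with $d<j_k\le2d$. Add nonterminals $Y_1,\dots,Y_k$, each with the same right-hand sides as $S$. Put $Y_0=Z$ and $c_0=e$. In the $c_i$-rule of $Y_i$, replace the $j_i$-th nonterminal by $Y_{i+1}$ if $i<k$, and by $S$ if $i=k$.

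The resulting uniSDG $H_q$ has $3+k$ nonterminals and no idle rule, and $L\subsetneq L(H_q)$. Each tree in $L(H_q)\setminus L$ has exactly one internal node which is among the last $d$ children of its parent. The path to this node spells $q$. So the sets $L(H_q)\setminus L$ are pairwise disjoint, and the sample must meet all $d(d|\Gamma|)^k$ of them. Finally, $d\ge\tau/3$ and $|\Gamma|\ge|\Sigma|/3$. ∎

Our last result shows that it matters which grammars the learner minimizes over.

**Theorem 17.** For each $m\ge2$, there is a uniSDG of size $O(m^2)$ and thickness $O(m)$, over $6m+2$ letters, whose language $L_m$ has the following property. For every sample with fewer than $2^m$ examples, no smallest consistent uniSDG generates $L_m$. Here "smallest" may refer to rules or to nonterminals.

**Proof:** The letters are $\#$, $e$, and $a_i^b,c_i^b,q_i^b$ for $1\le i\le m$ and $b\in\{0,1\}$. Superscripts are indices in this proof. The language $L_m$ consists of the words
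$$\#,\qquad e\#\#,\qquad c_i^b\#,\qquad c_i^b\,e\,q_i^b\,q_i^{1-b}\#,\tag{10}$$
together with
$$x_{\mathbf b}=a_1^{b_1}\cdots a_m^{b_m}\,q_m^{b_m}\cdots q_1^{b_1}\#\qquad(\mathbf b\in\{0,1\}^m).$$

Write $q_0^1=\#$ and $A_{j,m}=B_{j,m}$. The words $x_{\mathbf b}$ are generated from $S=A_{0,0}$ by
$$\begin{aligned}
B_{j,j}&\to q_j^1 &&(0\le j\le m),\\
B_{j,i}&\to q_i^0B_{j,i-1} &&(0\le j<i\le m),\\
A_{j,i}&\to a_{i+1}^0A_{j,i+1}\ \mid\ a_{i+1}^1A_{i+1,i+1}B_{j,i} &&(0\le j\le i<m).
\end{aligned}$$
For the words (10), add
$$\begin{gathered}
S\to\#\mid eB_{0,0}B_{0,0}\mid c_i^bC_i^b,\\
C_i^0\to\#\mid eF_i^0B_{0,0},\qquad F_i^0\to q_i^0B_{i,i},\\
C_i^1\to\#\mid eB_{i,i}F_i^1,\qquad F_i^1\to q_i^0B_{0,0}.
\end{gathered}$$
This grammar is stack uniform and has the stated size and thickness.

In any uniSDG for $L_m$, let the weight of a letter be its arity minus one. As observed in [1], every generated word has total weight $-1$. The words (10) force the weights of $\#$, $e$ and $c_i^b$ to be $-1$, $1$ and $0$. They then force the weights of $q_i^0$ and $q_i^1$ to sum to $-1$. Weights are at least $-1$, so exactly one of these two letters has arity one.

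Exchanging the superscripts of all letters with a given subscript preserves $L_m$. Hence, for each $\mathbf b$, there is a smallest uniSDG for $L_m$ in which all letters $q_i^{b_i}$ have arity one. In this grammar, $y=q_m^{b_m}\cdots q_1^{b_1}\#$ has weight $-1$. So the stack after $a_1^{b_1}\cdots a_m^{b_m}$ is a single symbol $X$. This prefix has only one completion, so $L(X)=\{y\}$.

The only word of $L_m$ with factor $y$ is $x_{\mathbf b}$. Deleting $X$ and all rules which mention it therefore gives a uniSDG for $L_m\setminus\{x_{\mathbf b}\}$. It is smaller than every uniSDG for $L_m$, and it is consistent with every sample which omits $x_{\mathbf b}$. A sample with fewer than $2^m$ examples omits one of these words. ∎

## 6. Conclusions

The results are as follows.

- Every nonempty simple deterministic language can be taught to all learners which minimize the number of rules among consistent SDGs, or among consistent standard SDGs. The teacher runs in time polynomial in grammar size and thickness.
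- Allowing $k$ extra nonterminals, without idle rules, multiplies the polynomial bound by $(21\,n(L)\tau|\Sigma|)^k$. More than or equal to $(\tau|\Sigma|/9)^k$ examples can be necessary, already when $n(L)=3$.
- A learner which minimizes only among uniSDGs can require $2^{(|\Sigma|-2)/6}$ examples, for a target whose size and thickness are polynomial in $|\Sigma|$.

We leave open the case of learners which minimize the total length of the rules.
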